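# Limits on the sampling of piecewise bandlimited signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a real periodic signal that is the sum of a part with bandwidth $L$ and a piecewise polynomial with $K$ pieces of degree $R$. The known sampling theorem for such signals uses $2L+1+4K(R+1)$ uniform samples. We show that $N^*=2L+1+4K\lceil (R+1)/2\rceil$ samples already determine the signal, and likewise when the piecewise polynomial is replaced by $K$ Diracs with derivatives up to order $R$. For odd $R$ this halves the cost of the non-bandlimited part, and no real kernel does better.

We then prove that a Dirac added to a bandlimited signal can cost four samples, although it has two degrees of freedom. For every $K$ and infinitely many $L$, every real continuous kernel needs $2L+1+4K$ uniform samples. The same bound holds for every $L$ when the number of samples is a prime or a power of two.

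For even $R$, large $L$, and bandlimited, spline or Gaussian kernels of bounded complexity, $N^*$ is exact for differentiated Diracs and within four samples of the minimum for piecewise polynomials. The results concern uniqueness, and no fast algorithm is claimed for the reduced count.

**Index Terms**

Sampling, finite rate of innovation, piecewise bandlimited signals, shot noise, annihilating filters, lower bounds, Borsuk–Ulam theorems.

## I. Introduction

An acquisition device usually filters a signal before sampling it. For a real signal $x(t)$ of period $2\pi$ and a real periodic kernel $\varphi(t)$, it returns

$$y[n]=\langle x(t),\varphi(t-nT)\rangle,\qquad n=0,\dots,N-1,\quad T=2\pi/N. \tag{1}$$

A signal with spectrum in $[-L,L]$ is determined by $2L+1$ such samples. Vetterli, Marziliano and Blu [15] showed that a stream of $K$ Diracs is determined by $2K+1$. In both cases the count is essentially the number of degrees of freedom, so sampling takes place at the rate of innovation.

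The same paper treats the sum of the two, and more generally the sum of a bandlimited signal and a piecewise polynomial [15, Sec. VII-A], [14]. Such signals are called **piecewise bandlimited**. An annihilating filter is applied to the spectral values above $L$, which takes a kernel of bandwidth $L+2K(R+1)$ and hence $2L+1+4K(R+1)$ samples. The method was carried over to continuous time in [11]. For Diracs it spends $2L+1+4K$ samples on $2L+1+2K$ degrees of freedom. This raises two questions:

1. Does the sinc kernel need all these samples?
2. Can another kernel, possibly one with aliasing, reach the rate of innovation?

The general lower bounds we know count parameters [12] or the dimension of a sum of two subspaces [10]. For Diracs they give $2L+1+2K$. Topology gives better bounds for Diracs in two or more dimensions [4], [5], but those arguments move points around each other, which is impossible on a circle. Here the obstruction comes from the shift invariance of (1) together with the unknown lowpass part.

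Our answers are stated in terms of

$$N^*=2L+1+4K\left\lceil\frac{R+1}{2}\right\rceil. \tag{2}$$

The sinc kernel needs only $N^*$ samples (Theorem 1). For odd $R$, this is the exact minimum over all real kernels (Theorem 3). For example, with $L=20$ and ten cubic pieces, the count falls from 201 to 121 and cannot fall further.

For Diracs, the second question has a negative answer. When $L$ is a positive multiple of $(4K)!$, no continuous kernel saves even one sample. For every larger $L$, fewer than $2\log_2(4K)$ values of $N<N^*$ remain undecided (Theorem 2).

The paper is arranged as follows. Section II defines the signal classes and Section III proves the sampling theorem. Section IV gives the lower bounds for arbitrary kernels. Section V treats even $R$, where we prove non-uniqueness for the usual kernel families at large $L$, and ill-conditioning of differentiated Diracs for every kernel. The Appendix recalls the Borsuk–Ulam theorem used in Sections IV-C and V.

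## II. Piecewise bandlimited signals

All signals and kernels are real and $2\pi$-periodic, and $\hat x(\ell)=\frac1{2\pi}\langle x,e^{-i\ell t}\rangle$. A signal is *bandlimited* if $\hat x(\ell)=0$ for $|\ell|>L$. We fix integers $L\ge0$, $K\ge1$ and $R\ge0$.

*Definition 1:* The class $\mathcal D_R$ consists of the sums of a bandlimited signal and a periodic stream

$$\sum_{j=1}^{K}\sum_{r=0}^{R}c_{jr}\,\delta^{(r)}(t-t_j),\qquad c_{jr}\in\mathbb R.$$

The class $\mathcal P_R$ consists of the sums of a bandlimited signal and a piecewise polynomial of degree at most $R$ with at most $K$ transitions per period. No continuity is required at the transitions, and functions equal almost everywhere are identified.

*Definition 2:* A *kernel* is any $C^R$ function for $\mathcal D_R$, and any integrable function for $\mathcal P_R$. It *determines* the class from $N$ samples if (1) is injective on the class.

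The kernel may depend on $L,K,R$ and $N$. Both classes have at most $2L+1+K(R+2)$ degrees of freedom. Throughout, we write

$$k=2K,\qquad d=R+1,\qquad \bar d=2\lceil d/2\rceil,\qquad m=K\bar d,$$

so that $N^*=2L+1+k\bar d=2(L+m)+1$. The difference of two signals has at most $k$ singular points.

## III. Sampling with the sinc kernel

### A. Stream of differentiated Diracs

The usual annihilating filter argument shows that a stream with $k$ locations, each of multiplicity $\bar d$, is zero if $2m$ consecutive spectral values vanish. For a real stream, a gap of length $m$ has a mirror image, but the two gaps are separated by the band $[-L,L]$.

Since $\bar d$ is even, the annihilating filter can be chosen nonnegative in the time domain. This lets us join the two gaps. The device is familiar from the study of zeros of orthogonal polynomials, and the positivity of the underlying determinant also appears in random matrix theory [2].

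*Proposition 1:* Let $\mu=\sum_{j=1}^k\sum_{r<\bar d}c_{jr}\delta^{(r)}(t-t_j)$ be real. If $\hat\mu(\ell)=0$ for $L<\ell\le L+m$, then $\mu=0$.

*Proof:* The trigonometric polynomial

$$w(t)=\prod_{j=1}^k\bigl(1-\cos(t-t_j)\bigr)^{\bar d/2}$$

is nonnegative, has degree exactly $m$, and satisfies $w\mu=0$. Let $p(t)=\sum_{|\ell|\le L}\hat\mu(\ell)e^{i\ell t}$. Since $\mu$ is real, $p$ is real, and the spectra of $\mu$ and $p$ agree on $|\ell|\le L+m$. The degree of $wp$ is at most $L+m$, so

$$0=\langle\mu,wp\rangle=\int_0^{2\pi}w(t)\,p(t)^2\,dt. \tag{3}$$

Hence $p=0$, and $\hat\mu$ vanishes on $[-m,m]$. The recurrence $\hat w*\hat\mu=0$ has nonzero extreme coefficients $\hat w(\pm m)$, so $\hat\mu$ vanishes everywhere. ■

### B. Piecewise polynomials of degree R

Differentiating $d$ times turns a piecewise polynomial into a stream of this kind, so one statement covers both classes.

*Theorem 1:* The sinc kernel $\varphi(t)=\sum_{|\ell|\le L+m}e^{i\ell t}$ determines $\mathcal D_R$ and $\mathcal P_R$ from any number $N\ge N^*$ of samples.

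*Proof:* Since $N\ge2(L+m)+1$, the discrete Fourier transform of the samples gives $\hat x(\ell)$ for $|\ell|\le L+m$. Suppose two signals have the same samples, and let $z$ be the difference of their non-bandlimited parts. Then $\hat z(\ell)=0$ for $L<\ell\le L+m$.

Apply Proposition 1 to $z$ in the case of $\mathcal D_R$, and to $z^{(d)}$ in the case of $\mathcal P_R$. It shows that $z$ is zero or constant. The difference of the two signals is therefore bandlimited, and its spectrum vanishes on $[-L,L]$. ■

### C. Discrete-time signals

Corollary 1 of [15] is stated in discrete time, where the same improvement holds.

*Corollary 1:* Consider real sequences of period $P$ that are the sum of an $L$-bandlimited sequence and a piecewise polynomial with $K$ pieces of degree at most $R$. Let $N\ge N^*$ divide $P$. Then $N$ uniform samples with the discrete sinc kernel of bandwidth $L+m$ determine the sequence.

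*Proof:* Define $z$ as above and let $\mu$ be its $d$th difference. It is supported on $k$ blocks of $d$ consecutive indices, hence on $m$ pairs $\{a,a+1\}$. Let $w[n]$ be the product over these pairs of

$$\cos(\pi/P)-\cos\bigl(2\pi(n-a-\tfrac12)/P\bigr).$$

On the integers, each factor is nonnegative and vanishes only at its pair modulo $P$. As in (3), the lowpass part $p$ of $\mu$ satisfies $\sum_n w[n]p[n]^2=0$. Thus $p$ has at least $P-2m\ge2L+1$ zeros and vanishes.

Now $\mu$ has at most $2m$ nonzero entries and $2m+1$ consecutive zero spectral values. By the Vandermonde determinant, $\mu=0$, and we conclude as before. ■

## IV. Lower bounds for arbitrary kernels

### A. The highpass part of the samples

Fewer than $2L+1$ samples do not even determine the bandlimited signals. We therefore assume that

$$M=N-2L-1\ge0.$$

The condition $N<N^*$ then reads $M<k\bar d$.

Let $Y[\ell]=\sum_n y[n]e^{-i\ell nT}$, and let $W$ be the space of real sample vectors with $Y[\ell]=0$ for $|\ell|\le L$. It has dimension $M$, with Hermitian symmetric coordinates $Y[\ell]$, $L<\ell<N-L$. Write $Hx$ for the orthogonal projection onto $W$ of the samples of $x$.

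For real $s$, define

$$Q_s:\ Y[\ell]\mapsto e^{-i(\ell-N/2)s}\,Y[\ell].$$

This preserves the Hermitian symmetry and is a rotation of $W$. Delaying $x$ by $T$ multiplies $Y[\ell]$ by $e^{-i\ell T}$, so it acts on $W$ as $-Q_T$.

To treat both classes together, we define elementary signals $b_0,\dots,b_R$. For $\mathcal D_R$, let $b_r=\delta^{(r)}$. For $\mathcal P_R$, let

$$b_r(t)=\frac1{2\pi}\sum_{\ell\ne0}(i\ell)^{r-d}e^{i\ell t}.$$

These functions are bounded, with $b_0^{(d)}=\delta-1/2\pi$ and $b_r^{(d)}=\delta^{(r)}$ for $r\ge1$. So $\sum_{j,r}c_{jr}b_r(t-t_j)$ is piecewise polynomial of degree at most $R$ whenever $\sum_jc_{j0}=0$.

Let $\Gamma(t):\mathbb R^d\to W$ have the columns $Hb_r(\cdot-t)$. It is continuous and $2\pi$-periodic in $t$, and

$$\Gamma(t+T)=-Q_T\,\Gamma(t). \tag{4}$$

*Lemma 1:* Suppose that $t_1,\dots,t_k$ are distinct modulo $2\pi$, that $c_1,\dots,c_k\in\mathbb R^d$ are not all zero, and that

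$$\sum_{j=1}^k\Gamma(t_j)c_j=0. \tag{5}$$

For $\mathcal P_R$, suppose also that the indices split into two groups of size $K$, on each of which $\sum c_{j0}=0$. Then the kernel does not determine the class.

*Proof:* We may assume that sampling is injective on bandlimited signals. Their sample vectors then fill $W^\perp$. By (5), the signal $z=\sum c_{jr}b_r(\cdot-t_j)$ has the same samples as some bandlimited $x_0$. Since $z$ is not smooth, $z\ne x_0$.

Write $z=z_1+z_2$ according to the two groups, chosen arbitrarily for $\mathcal D_R$. Then $z_1$ and $x_0-z_2$ are distinct members of the class with the same samples. ■

### B. Stream of Diracs

Let $R=0$ and $M<2k$. As a first example, suppose that $2k$ divides $N$. A uniform comb of $k$ Diracs has its spectrum on the multiples of $k$, and the only such multiple in $(L,N-L)$ is $N/2$. The coordinate $Y[N/2]$ is real and changes sign when the comb is delayed by $T$. Some delay therefore gives (5), whatever the kernel.

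For other $N$, we replace the comb by the family of all positive streams of $k$ Diracs, which after normalization is a sphere. We then use Euler classes in equivariant K-theory, an established method for Borsuk–Ulam problems with cyclic groups [1].

*Theorem 2:* Let $N<2L+1+4K$. No continuous kernel determines $\mathcal D_0$ from $N$ samples in any of the following cases:

(a) $N$ is a prime or a power of two;

(b) $L$ is a positive multiple of $(4K)!$;

(c) $L\ge(4K)!$, and $N$ lies outside a set of fewer than $2\log_2(4K)$ even numbers that depends only on $K$ and $L$.

In case (b), the minimum number of samples over all continuous kernels is thus exactly $2L+1+4K$.

*Proof:* The case $M=0$ follows from Lemma 1. Let $M\ge1$ and suppose that a kernel determines the class. We first derive a polynomial identity, and then show that it is impossible.

Put $J=\lfloor M/2\rfloor<k$, which is the number of integers in $(L,N/2)$. Define

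$$\lambda_V(z)=\prod_{j=1}^k(1-z^j),\qquad \lambda_W(z)=\prod_{L<\ell<N/2}(1-z^\ell),$$

and let $\Phi(z)=z^N-1$ for odd $N$ and $\Phi(z)=z^{N/2}+1$ for even $N$. The identity is

$$\lambda_W=a\,\Phi+b\,\lambda_V\qquad\text{for some }a,b\in\mathbb Z[z]. \tag{6}$$

**1. A sphere of streams.** Carathéodory's theorem [9, Sec. 4.1] states that for each nonzero $v\in\mathbb C^k$ there is exactly one positive measure $\nu_v$ on the circle with at most $k$ atoms such that $\int e^{-ijt}d\nu_v=v_j$ for $j=1,\dots,k$.

Let $X$ be the unit sphere of $V=\mathbb C^k$. The Toeplitz moment matrix of $\nu_v$ of order $k+1$ is singular. Hence the mass of $\nu_v$ is minus an eigenvalue of the off-diagonal part, and is bounded on $X$. Weak limits of positive measures with at most $k$ atoms are of the same kind, so uniqueness makes $v\mapsto\nu_v$ weakly continuous.

Let $G=\mathbb Z_N$, whose generator $g$ delays signals by $T$, and let $z$ be the character $g\mapsto e^{-iT}$. The group acts on $V$ through the characters $z,\dots,z^k$. The map $v\mapsto H\nu_v$ from $X$ to $W$ is continuous and equivariant. By Lemma 1 it has no zero.

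Its coordinates with $L<\ell<N/2$ form a map $f$ into the complex representation with characters $z^\ell$. For even $N$ there is one more coordinate, $h=Y[N/2]$, which is real and satisfies $h(gv)=-h(v)$.

**2. The identity.** We use two standard facts of equivariant K-theory [13].

- For a finite group $G$ and a complex representation $V$ with unit sphere $X$, the representation ring $R(G)$ maps onto $K_G(X)$. The kernel is generated by $\sum_j(-1)^j\Lambda^jV$.
- Suppose the zeros of an equivariant section of a complex bundle $E$ over $X$ lie in an invariant open set $U$. Then its Koszul complex defines a compactly supported class on $U$, whose extension to $X$ is $\sum_j(-1)^j\Lambda^jE$.

By the first fact, $K_G(X)=\mathbb Z[z]/(z^N-1,\lambda_V)$. For odd $N$, the section $f$ has no zero. Hence $\lambda_W=0$ in this ring, which is (6).

For even $N$, the zeros of $f$ lie in $U=\{h\ne0\}$. This set is the disjoint union of $U_+=\{h>0\}$ and $gU_+$, and $U_+$ is invariant under the index two subgroup $G'$. A $G$-equivariant class on $U$ is therefore induced from its restriction to $U_+$. Induction commutes with extension to $X$, so $\lambda_W$ is induced from a class in $K_{G'}(X)$.

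By the first fact for $G'$, that class is the restriction of a polynomial $a(z)$. Inducing this restriction gives $(1+z^{N/2})a(z)$. Since $\Phi$ divides $z^N-1$, we obtain (6) again.

**3. Values at a root of unity.** Write $N=qN'$, with $q$ a power of two and $N'$ odd. In this step $N$ is even, so $M=2J+1$.

Suppose that $\zeta$ is a root of $\Phi$ at which $\lambda_W(\zeta)$ is a unit of $\mathbb Z[\zeta]$ times $\prod_{j=1}^J(1-\zeta^j)$, and that this product is nonzero. Since $J<k$, evaluating (6) at $\zeta$ shows that $1-\zeta^{J+1}$ is a unit. This gives a contradiction in two situations.

- If $q>M$, take $\zeta$ of order $q$. For $1\le j\le J<q/2$, the numbers $j$ and $N/2-j$ contain the same power of two. Thus $\zeta^j$ and $\zeta^{N/2-j}$ have the same order, greater than one, and $(1-\zeta^{N/2-j})/(1-\zeta^j)$ is a unit. But $1-\zeta^{J+1}$ is a multiple of the non-unit $1-\zeta$.
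- If $M+1$ divides $L$, take $\zeta$ of order $M+1=2J+2$. Then $\zeta^{N/2}=\zeta^{L+J+1}=-1$ and $\lambda_W(\zeta)=\prod_{j=1}^J(1-\zeta^j)\ne0$. But $1-\zeta^{J+1}=2$.

This settles the powers of two in (a) and the even $N$ in (b).

**4. Orders of vanishing.** Now let $N$ be arbitrary, and let $\zeta$ have order $q$. It is a simple root of $\Phi$, and $N'$ divides $\Phi'(\zeta)$ in $\mathbb Z[\zeta]$. At $\zeta$, the polynomial $\lambda_V$ vanishes to order $\lfloor k/q\rfloor$. The polynomial $\lambda_W$ vanishes to order $J'$, the number of multiples of $q$ in $(L,N/2)$. These multiples are

$$\ell_j=\frac{q\,(N'-(2j-1))}{2},\quad j=1,\dots,J',\qquad\text{and}\qquad q(2J'-1)\le M. \tag{7}$$

Suppose that $J'<\lfloor k/q\rfloor$, and expand (6) in powers of $z-\zeta$. The first nonzero coefficient of $\lambda_W$ is also that of $a\Phi$, so it is a multiple of $N'$. Up to a unit, it equals

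$$\prod_j\ell_j\prod_{q\nmid\ell}(1-\zeta^\ell).$$

Each factor of the second product divides $2$. As $N'$ is odd,

$$N'\ \Big|\ \prod_{j=1}^{J'}\ell_j,\qquad\text{and so by (7),}\qquad N'\ \Big|\ \prod_{j=1}^{J'}(2j-1). \tag{8}$$

For odd $N$ we have $q=1$ and $J'=J<k$, so (8) holds. Its first part fails if $N$ is prime. Its second part fails if $L\ge(4K)!$, because that product is at most $(4K-1)!$. This completes (a) and (b), and covers odd $N$ in (c).

Finally, let $N$ be even and $L\ge(4K)!$. Step 3 gives $2\le q\le M<4K$, so $N'>(4K-1)!$ and (8) fails. Therefore $J'\ge\lfloor k/q\rfloor$, and (7) gives $M>2k-3q$, that is,

$$N^*-3q<N<N^*.$$

Since $N\equiv q\pmod{2q}$, each $q$ leaves at most two values of $N$. There are fewer than $\log_2(4K)$ values of $q$. ■

### C. Piecewise polynomials of odd degree

For odd $R$, the dimension bound of [10] matches Theorem 1 on $\mathcal D_R$. On $\mathcal P_R$ it is two samples short, because of the two constraints in Lemma 1. We close the gap by moving the transitions around the circle until the two groups are exchanged.

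*Theorem 3:* Let $R$ be odd. For all $K$ and $L$, the minimum number of samples from which some kernel determines $\mathcal P_R$ is exactly $2L+1+2K(R+1)$. The same holds for $\mathcal D_R$.

*Proof:* Sufficiency is Theorem 1. Let $M<kd$. For $\mathcal D_R$, the system (5) has more unknowns than equations, and Lemma 1 applies.

For $\mathcal P_R$, put $t_j=uT+2\pi(j+v)/k$ for real $u,v$, and define

$$\Psi(u,v)\,c=\Bigl(\sum_j\Gamma(t_j)c_j,\ \sum_jc_{j0},\ \sum_j(-1)^jc_{j0}\Bigr)\in W\oplus\mathbb R^2.$$

A nonzero null vector satisfies Lemma 1, with the even and the odd indices as groups. Suppose, then, that $\Psi$ is injective for all $u,v$.

Let $C$ be the cyclic shift of the $k$ blocks, $(Cc)_{j+1}=c_j$. By (4), and since $k$ is even,

$$\Psi(u+1,v)=\operatorname{diag}(-Q_T,1,1)\,\Psi(u,v),$$
$$\Psi(u,v+1)=\operatorname{diag}(I,1,-1)\,\Psi(u,v)\,C.$$

So $\Psi$ defines an injective map between bundles $E$ and $F$, of ranks $kd$ and $M+2$, over the torus $\mathbb R^2/\mathbb Z^2$. Here $\det C=(-1)^d=1$ and $\det(-Q_T)=(-1)^M$. In the notation of the Appendix,

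$$\mathrm w(E)=1,\qquad \mathrm w(F)=(1+Mx_1)(1+x_2).$$

By Proposition 3, $\mathrm w(F)$ has no term of degree above $M+2-kd$. If $M\le kd-2$, the term of degree one contradicts this. If $M=kd-1$, then $M$ is odd and the term $x_1x_2$ contradicts it. ■

## V. Signals of even degree

For even $R$, Theorem 1 rounds $d$ up to $d+1$, which costs $2K$ samples. We now examine whether they can be saved.

### A. Cancellation up to small rotations

When $L$ is large and $N<N^*$, the rotation $Q_T$ is close to the identity. By (4), $\Gamma$ then nearly changes sign over one sampling interval. Allowing a small rotation makes the sign change exact.

*Lemma 2:* Let $R$ be even and $N<N^*$. For every kernel and every $s\in\mathbb R^k$, there are $\theta,\sigma\in[0,T]^k$ and $c\ne0$ such that

$$\sum_{j=1}^kQ_{s_j-\sigma_j}\Gamma(\theta_j)c_j=0. \tag{9}$$

If $N<N^*-4$, we can also require that, for some $\varepsilon\in\{\pm1\}^k$,

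$$\sum_{j\le K}\varepsilon_jc_{j0}=\sum_{j>K}\varepsilon_jc_{j0}=0. \tag{10}$$

*Proof:* We first obtain (9), and then add four real equations that force (10).

**1.** Put $\Lambda(u)=\Gamma(2uT)$ on $[0,\frac12]$ and $\Lambda(u)=Q_{-(2u-1)T}\Gamma(T)$ on $[\frac12,1]$. By (4), $\Lambda(1)=-\Lambda(0)$.

Form a bundle $E$ over the $k$-torus from $[0,1]^k\times\mathbb R^{kd}$ by identifying $(u_j=1,c_j)$ with $(u_j=0,-c_j)$, for each $j$. The map

$$(u,c)\mapsto\sum_jQ_{s_j}\Lambda(u_j)c_j \tag{11}$$

is well defined on $E$ and odd in $c$. Since $d$ is odd, $\mathrm w(E)^{-1}=\prod_j(1+x_j)$, which has a nonzero term of degree $k$.

By Proposition 3, every continuous odd map from the sphere bundle of $E$ to a space of dimension less than $k(d+1)$ has a zero. As $M<k(d+1)$, this gives (9).

**2.** For $a\in\mathbb R^K$, let $\rho(a)=\min_\varepsilon|\varepsilon\cdot a|$, where $\varepsilon$ runs through $\{\pm1\}^K$. Where $\rho(a)>0$, consider the Chow parameters [3]

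$$\chi_j(a)=\sum_\varepsilon\varepsilon_j\operatorname{sign}(\varepsilon\cdot a).$$

They are bounded and locally constant. They are not all zero, because $\sum_ja_j\chi_j(a)=\sum_\varepsilon|\varepsilon\cdot a|$. Changing the sign of $a_j$ changes the sign of $\chi_j$ and leaves the others fixed.

Define $\gamma(u,a)=\rho(a)\chi_j(a)e^{i\pi u_j}$, where $j$ is the least index with $\chi_j(a)\ne0$, and put $\gamma=0$ where $\rho=0$. This complex function is continuous, is odd in $a$, respects the identifications, and vanishes only where $\rho=0$.

Append to (11) two copies of $\gamma$, one for $(u_j,c_{j0})_{j\le K}$ and one for $(u_j,c_{j0})_{j>K}$. If $M+4<k(d+1)$, the enlarged map has a zero, and this zero satisfies (9) and (10). ■

### B. Bandlimited, spline and Gaussian kernels

To remove the rotations $\sigma_j$, we limit how much the kernel can vary within one sampling interval. Its support and its coefficients remain free.

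*Definition 3:* A kernel has *complexity at most $A$* if it is of one of the following types:

1. a trigonometric polynomial of degree at most $AN$;
2. a spline whose knots lie in at most $A$ classes modulo $T$, and whose pieces are combinations of $t^ae^{\alpha t/T}$, with integers $0\le a\le A$ and with $\alpha$ in one set of at most $A$ complex numbers of modulus at most $A$;
3. a periodized Gaussian with standard deviation between $T/A$ and $AT$.

This covers the sinc, differentiated sinc, spline and Gaussian families of [15].

*Theorem 4:* Let $R$ be even and $A\ge1$. There is an $L_0=L_0(K,R,A)$ such that, for $L\ge L_0$, no kernel of complexity at most $A$ determines $\mathcal D_R$ from $N<N^*$ samples, or $\mathcal P_R$ from $N<N^*-4$ samples.

*Proof:* Suppose that such a kernel exists. We construct sets that come close to every point of a box and yet avoid fine grids, and we show that their complexity is too low for this.

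Let $\Omega=\prod_{j=1}^k[2\pi j/k,(2j+1)\pi/k]$, and take $L$ so large that $T<\pi/k$ and $N\ge2M$. For $\varepsilon\in\{\pm1\}^k$, let $Z_\varepsilon$ be the set of $s\in\Omega$ for which

$$\sum_jQ_{s_j}\Gamma(T\theta_j)c_j=0$$

has a solution with $\theta\in[0,1]^k$ and $c\ne0$. For $\mathcal P_R$, the solution must also satisfy (10).

**1. Each $Z_\varepsilon$ avoids a grid.** The points $s=(n_jT)_j$ with $(-1)^{n_j}=\varepsilon_j$ form a grid of spacing $2T$. If one of them were in $Z_\varepsilon$, then by (4) the distinct locations $t_j=s_j+T\theta_j$ and the weights $\varepsilon_jc_j$ would satisfy Lemma 1.

**2. The slices of $Z_\varepsilon$ have boundedly many components.** We use the following finiteness theorem [7], [8, Ch. 3]. Consider a family of sets described by one first-order formula with real parameters, built from polynomial inequalities and from real analytic functions restricted to compact boxes. Then the number of connected components is bounded over the family.

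There are finitely many values of $M$, and in the coordinates indexed by $\ell-N/2$, the rotation $Q_s$ depends only on $M$ and $s$. It remains to describe the entries of $\Gamma(T\theta)$. The entry in row $\ell$ and column $r$ is

$$2\pi N\sum_{n\equiv\ell\ (\mathrm{mod}\ N)}\hat b_r(n)\,\hat\varphi(-n)\,e^{-2\pi i(n/N)\theta}.$$

- For type 1, this is a combination of at most $2A+1$ exponentials in $\theta$, with frequencies bounded by $2\pi A$.
- For type 2, the function $t\mapsto\langle b_r(\cdot-t),\varphi\rangle$ is, up to sign, a derivative of $\varphi$ or a repeated primitive of $\varphi-\hat\varphi(0)$. The entry is a combination of its shifts by multiples of $T$. On each of at most $A+1$ subintervals of $[0,1]$, it is therefore a combination of $\theta^ae^{\alpha\theta}$, with $a\le A+d$ and with $\alpha$ zero or in the given set.
- For type 3, let the standard deviation be $\beta T$ and put $\omega=\ell/N\in[\frac14,\frac34]$. The entry is a constant times
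$$\sum_{j\in\mathbb Z}(\omega+j)^{\nu}\,e^{-2\pi^2\beta^2(\omega+j)^2-2\pi i(\omega+j)\theta},$$
with $\nu=r$ or $\nu=r-d$. This is analytic in $(\beta,\omega,\theta)$ near a fixed compact box.

In each case a bounded number of parameters describes the entries. So the intersection of $Z_\varepsilon$ with any axis-parallel affine subspace has $O(1)$ components. Here and below, constants depend only on $K$, $R$ and $A$.

**3. Each $Z_\varepsilon$ meets few grid cubes.** The count follows Vitushkin's method; see [16]. In each closed grid cube that meets $Z_\varepsilon$, choose a face of least dimension that meets it. By step 1, this face is not a vertex. Its relative boundary avoids $Z_\varepsilon$, so its relative interior contains a whole component of $Z_\varepsilon\cap\Pi$, where $\Pi$ is the affine span of the face.

Only $O(T^{1-k})$ such subspaces $\Pi$ of positive dimension meet $\Omega$, and a face belongs to at most $2^k$ cubes. By step 2, $Z_\varepsilon$ meets $O(T^{1-k})$ cubes. Hence the points within distance $T$ of $\bigcup_\varepsilon Z_\varepsilon$, in the maximum norm, have total volume $O(T)$.

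By Lemma 2, these points include every $s\in\Omega$ at distance at least $T$ from the boundary. Since $\Omega$ is fixed and $T\le2\pi/(2L+1)$, this is impossible for large $L$. ■

### C. Conditioning with an arbitrary kernel

For $\mathcal D_R$, a kernel that escapes Theorem 4 must be ill-conditioned, even on well separated locations. We measure how nearly the contributions of $k$ locations can cancel by

$$\kappa(t_1,\dots,t_k)=\inf_{c\ne0}\frac{\|\sum_j\Gamma(t_j)c_j\|}{\sum_j\|\Gamma(t_j)c_j\|},$$

with the convention $0/0=0$.

*Proposition 2:* Consider $\mathcal D_R$ with $R$ even.

1. Let $2L+1\le N<N^*$. For every kernel and all integers $n_j$, there are locations $t_j\in[n_jT,(n_j+1)T]$ with $\kappa\le\pi M/N$.
2. Let $N=N^*$ and use the kernel of Theorem 1. For locations separated by at least $\Delta>0$, $\kappa$ is bounded below by a positive constant that depends only on $K$, $R$ and $\Delta$.

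*Proof:*

**1.** Apply Lemma 2 with $s_j=n_jT$, and put $t_j=s_j+\theta_j$. By (4), the vector $v_j=Q_{s_j}\Gamma(\theta_j)c_j$ equals $\pm\Gamma(t_j)c_j$. By (9), $\sum_jv_j=\sum_j(I-Q_{-\sigma_j})v_j$. Finally, $\|I-Q_{-\sigma_j}\|\le MT/2=\pi M/N$.

**2.** Up to a common scale, $\Gamma(t)c$ is the vector $\bigl(p(i\ell)e^{-i\ell t}\bigr)$ with $\ell=L+n$ and $n=1,\dots,m$, where $p$ is a real polynomial of degree less than $\bar d$. For $L\ge1$, the functions $p(i\ell)$ have the real basis

$$\xi^a,\quad (i\ell/L)\,\xi^a,\qquad 0\le a<\bar d/2,\qquad \xi=\frac{\ell^2-L^2}{2L}.$$

As $L\to\infty$, these tend to $n^a$ and $i\,n^a$. Combine each pair of real coefficients into a complex one, and absorb into it the factor $e^{-iLt_j}$.

The system then tends, uniformly in the locations, to the $m\times m$ confluent Vandermonde matrix $(n^ae^{-int_j})$. This matrix is uniformly invertible on the compact set of $\Delta$-separated locations, which proves the claim for large $L$. For each of the finitely many remaining $L$, it follows from Proposition 1 and compactness. ■

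## VI. Conclusion

- Real piecewise bandlimited signals are determined by $N^*=2L+1+4K\lceil(R+1)/2\rceil$ samples with the sinc kernel. This improves the count of [15] for every $R\ge1$, in continuous and in discrete time.
- For odd $R$ in continuous time, $N^*$ is the exact minimum over all real kernels, for all $K$ and $L$.
- For Diracs, $2L+1+4K$ is the exact minimum over all continuous kernels when $L$ is a positive multiple of $(4K)!$. Two classes that can each be sampled essentially at their rate of innovation can thus have a sum that cannot.
- For even $R$, large $L$ and kernels of bounded complexity, the minimum is $N^*$ for $\mathcal D_R$ and lies between $N^*-4$ and $N^*$ for $\mathcal P_R$.
- The lower bounds concern single-channel uniform sampling and uniqueness over the whole class. For even $R$, we have not excluded kernels of unbounded complexity outside the cases of Theorem 2.
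- For $R\ge1$, the locations in Theorem 1 are found by a nonlinear fit. Whether a method as fast as the annihilating filter exists at $N^*$ samples is left open.

## Appendix

### I. Parametrized Borsuk–Ulam theorem

The cohomology of the $n$-torus with coefficients in $\mathbb Z_2$ is $\mathbb Z_2[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$, with each $x_j$ of degree one. The total Stiefel–Whitney class $\mathrm w$ is multiplicative under direct sums. A bundle pulled back from the $j$th circle, where it is glued by a matrix $U$, has $\mathrm w=1$ if $\det U>0$ and $\mathrm w=1+x_j$ if $\det U<0$.

The following statement is due to Dold [6]. We recall its short proof.

*Proposition 3:* Let $E$ and $F$ be real vector bundles over a torus, of ranks $e\ge1$ and $f$. Suppose there is a continuous, fibre-preserving, odd map from the sphere bundle of $E$ to $F$ that has no zero. Then $\mathrm w(F)\,\mathrm w(E)^{-1}$ has no nonzero term of degree greater than $f-e$. In particular, $f\ge e$.

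*Proof:* Let $\eta$ be the tautological line bundle on the projective bundle of $E$, and let $\alpha=\mathrm w_1(\eta)$. The cohomology of the projective bundle is the polynomial ring in $\alpha$ over the cohomology of the torus, modulo $p_E(\alpha)=\sum_j\mathrm w_j(E)\alpha^{e-j}$.

The odd map gives a section of $\eta\otimes F$ without zeros. So the top class of this bundle, which is $p_F(\alpha)=\sum_j\mathrm w_j(F)\alpha^{f-j}$, vanishes. Hence the monic polynomial $p_E$ divides $p_F$, with a quotient that is homogeneous of total degree $f-e$. Setting $\alpha=1$ gives the claim. ■
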